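# AN ELEMENTARY EXISTENCE PROOF FOR OPTIMAL SEMICONDUCTOR DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, complete proof of the theorem of Burger and Pinnau that the drift-diffusion design problem has a minimum when the Laplacian of the change in potential is penalized in $L^2$. The setting is a bounded Lipschitz domain of dimension at most three, with mixed boundary conditions and a lower semicontinuous objective that is bounded below.

A single test function shows that the values of the potential are given by uniformly bounded affine functionals of the design variable. Weak convergence of designs therefore implies bounded convergence of potentials almost everywhere, and dominated convergence finishes the proof. The argument invokes no elliptic regularity theorem, level-set iteration, maximum principle, or compact embedding.

**Key words.** Semiconductor design, drift-diffusion, existence of optimal controls, Green function.

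**AMS subject classifications.** 49J20, 35J25, 35J08.

## 1. Introduction

The current delivered by a semiconductor device depends on its doping profile, and choosing this profile is an optimal control problem for the *stationary drift-diffusion system* (cf. e.g. [2, 3, 4, 9]). In scaled Slotboom variables, with unit mobilities and without recombination, the system reads

$$\lambda^2\Delta V=e^Vu-e^{-V}v-C\qquad\text{in }\Omega,\tag{1.1}$$

$$\operatorname{div}(e^V\nabla u)=0,\qquad \operatorname{div}(e^{-V}\nabla v)=0\qquad\text{in }\Omega.\tag{1.2}$$

Here $V$ is the potential, $C$ the doping profile and $\lambda$ the Debye length. The carrier densities are $n=e^Vu$ and $p=e^{-V}v$. The unknowns $(u,v,V)$ are prescribed on the contacts $\partial\Omega_D$, and their normal derivatives vanish on the insulating part $\partial\Omega_N$.

Hinze and Pinnau [9] used $C$ as the control. Burger and Pinnau [3] proposed to control $W=\Delta(V-V^*)$ instead, where $V^*$ is a reference potential, and to recover $C$ from (1.1) afterwards. This approach was extended to on-/off-state design in [4]. Its analytical basis is the existence of a minimum, [3, Theorem 3.1], which is the subject of the present paper.

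The proof in [3] bounds the potentials by $H^2$-regularity and the embedding $H^2(\Omega)\hookrightarrow C(\overline\Omega)$. It then bounds $u$ and $v$ in $H^1\cap L^\infty$ and extracts weak limits of all four variables. It concludes by weak closedness of the constraints and weak lower semicontinuity of the objective, both of which are stated without proof. Moreover, $H^2$-regularity can fail for mixed boundary conditions (cf. Section 3.3). The standard way to complete the argument is to obtain the $L^\infty$-bound by Stampacchia's level-set iteration (cf. [12] and [5, Section 4]) and to pass to the limit in the nonlinear terms with Rellich's theorem. Both tools are used in [11] for a related design problem in thermal equilibrium.

We replace these steps by the formula

$$V(x)=V^*(x)-\int_\Omega g_xW\,dy,\qquad \|g_x\|_{L^2(\Omega)}\le K,$$

which we derive in a few lines from Sobolev's inequality in dimension at most three. It gives the bound on the potentials and their convergence at once. The states then converge strongly. Hence no weak limits of states have to be extracted or identified, and semicontinuity of the objective is needed only for strong convergence.

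The individual devices are classical. The test function belongs to the $L^1$-theory originating with Boccardo and Gallouët [1], and it appears for mixed problems in the proof of [5, Proposition 3.3]. The construction of Green functions by duality and averaging is due to Littman, Stampacchia and Weinberger [10] and to Grüter and Widman [7]. That a kernel with square integrable rows turns weak into pointwise convergence is familiar from the theory of Carleman operators [8]. Our contribution is to combine them into a proof of the existence theorem that needs none of the machinery above.

Section 2 states the design problem and the assumptions. Section 3 contains the proof, its application to current functionals, and two examples concerning the assumptions. Conclusions are drawn in Section 4.

## 2. The Optimal Design Problem

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. Let $\partial\Omega_D\subset\partial\Omega$ have positive surface measure (for $d=1$, let it be nonempty). We write $(\cdot,\cdot)$ for the $L^2$ scalar product and $\|\cdot\|_q$ for the $L^q$-norm on $\Omega$, and set

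$$H:=\{\varphi\in H^1(\Omega):\ \varphi=0\text{ on }\partial\Omega_D\}.$$

Besides basic Hilbert space and Lebesgue theory, we use two facts about $H$. The first is the Sobolev–Poincaré inequality

$$\|\varphi\|_6\le S\|\nabla\varphi\|_2\qquad\forall\,\varphi\in H.\tag{2.1}$$

In particular, $\|\nabla\cdot\|_2$ is equivalent to the $H^1$-norm on $H$. The second is the chain rule: if $z\in H$ and $F$ is Lipschitz and piecewise $C^1$ with $F(0)=0$, then $F(z)\in H$ and $\nabla F(z)=F'(z)\nabla z$. Both $\nabla z$ and $\nabla F(z)$ vanish a.e. where $z$ equals a corner of $F$ (cf. [6, Section 7.4]).

The data are a reference potential $V^*\in H^1(\Omega)\cap L^\infty(\Omega)$, which carries the boundary conditions for $V$, and functions $u_D,v_D\in H^1(\Omega)$ extending the Dirichlet values of $u$ and $v$. As in [3], the admissible set $\mathcal D_{ad}$ consists of all

$$(u,v,V,W)\in H^1(\Omega)^2\times\big(H^1(\Omega)\cap L^\infty(\Omega)\big)\times L^2(\Omega)$$

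such that $u-u_D$, $v-v_D$ and $V-V^*$ belong to $H$ and, for all $\varphi\in H$,

$$(\nabla(V-V^*),\nabla\varphi)=-(W,\varphi),\tag{2.2}$$

$$(e^V\nabla u,\nabla\varphi)=0,\qquad (e^{-V}\nabla v,\nabla\varphi)=0.\tag{2.3}$$

These are the weak forms of $\Delta(V-V^*)=W$ and (1.2) with their boundary conditions. We call $(u,v,V)$ an *admissible state*. The design problem is

$$Q_\epsilon(u,v,V,W):=Q(u,v,V)+\frac\epsilon2\|W\|_2^2\ \to\ \min_{\mathcal D_{ad}}.\tag{2.4}$$

We make the following assumption on the real-valued objective $Q$.

**(A)** $Q$ is bounded below on the admissible states, and $Q(u,v,V)\le\liminf_k Q(u^k,v^k,V^k)$ whenever admissible states satisfy

$$(u^k,v^k,V^k)\to(u,v,V)\text{ in }H^1(\Omega)^3,\qquad V^k\to V\text{ a.e.},\qquad\sup_k\|V^k\|_\infty<\infty.\tag{2.5}$$

The weak lower semicontinuity in $H^1(\Omega)^3$ used in [3] implies the semicontinuity in (A). The lower bound on $Q$ and the restriction $d\le3$ are implicit in [3], where they give the bound on $W$ along a minimizing sequence and the embedding of $H^2(\Omega)$ into $C(\overline\Omega)$. We verify (A) for the concrete objectives of [3] in Section 3.2.

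## 3. Analysis of the Design Problem

By (2.1) and the Riesz representation theorem, each $f\in L^2(\Omega)$ determines a unique $Gf\in H$ with

$$(\nabla Gf,\nabla\varphi)=(f,\varphi)\qquad\forall\,\varphi\in H.\tag{3.1}$$

Thus (2.2) says that $V=V^*-GW$.

### 3.1. Existence of a Minimum

We first derive the representation announced in the introduction.

**LEMMA 3.1.** *There are functions $g_x\in L^2(\Omega)$, $x\in\Omega$, with $\|g_x\|_2\le K:=(|\Omega|^{1/6}+S)^3$, such that for every $W\in L^2(\Omega)$*

$$(GW)(x)=(g_x,W)\qquad\text{for a.e. }x\in\Omega.$$

*Proof.* Fix $x\in\Omega$. For a ball $B\subset\Omega$ centered at $x$, let $f=|B|^{-1}\mathbf 1_B$ and $z=Gf$. Put

$$y=(1+|z|)^{1/3},\qquad \varphi=\operatorname{sgn}(z)\,(1-1/y).$$

By the chain rule, $y-1$ and $\varphi$ belong to $H$, with $|\nabla y|=\frac13y^{-2}|\nabla z|$ and $\nabla\varphi=\frac13y^{-4}\nabla z$. Since $|\varphi|\le1$,

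$$3\|\nabla y\|_2^2=(\nabla z,\nabla\varphi)=(f,\varphi)\le1.$$

Applying (2.1) to $y-1$ and using $|z|\le y^3$, we obtain $\|z\|_2\le\|y\|_6^3\le K$.

Hence, along some sequence of balls shrinking to $x$, the functions $z$ converge weakly in $L^2(\Omega)$ to a limit $g_x$ with $\|g_x\|_2\le K$. For any $W\in L^2(\Omega)$, two applications of (3.1) give

$$\frac1{|B|}\int_B GW=(\nabla z,\nabla GW)=(z,W).$$

The right-hand side tends to $(g_x,W)$. The left-hand side tends to $(GW)(x)$ at every Lebesgue point $x$ of $GW$. □

The exceptional null set may depend on $W$. This is harmless, since we use only countably many $W$ at a time.

**THEOREM 3.2 (Existence).** *In the setting of Section 2, let $Q$ satisfy* (A) *and let $\epsilon>0$. Then problem* (2.4) *has a minimizer*

$$(\overline u,\overline v,\overline V,\overline W)\in\mathcal D_{ad}\subset H^1(\Omega)^2\times\big(H^1(\Omega)\cap L^\infty(\Omega)\big)\times L^2(\Omega).$$

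*Proof.* Every $W\in L^2(\Omega)$ has exactly one admissible state. Indeed, $V=V^*-GW$ is bounded by Lemma 3.1. The forms in (2.3) are therefore equivalent scalar products on $H$, and the Riesz theorem determines $u-u_D$ and $v-v_D$.

Let $(u^k,v^k,V^k,W^k)$ be a minimizing sequence. Since $Q$ is bounded below, $(W^k)$ is bounded in $L^2(\Omega)$, and we may assume $W^k\rightharpoonup\overline W$. Let $(\overline u,\overline v,\overline V)$ be the admissible state of $\overline W$. By Lemma 3.1, there is a constant $M$ such that, for a.e. $x$,

$$|V^k(x)|\le M,\qquad V^k(x)-\overline V(x)=(g_x,\overline W-W^k)\to0.$$

Equation (2.2) and dominated convergence give

$$\|\nabla(V^k-\overline V)\|_2^2=(\overline W-W^k,V^k-\overline V)\le\|\overline W-W^k\|_2\,\|V^k-\overline V\|_2\to0.$$

Next, test the equations for $u^k$ and $\overline u$ with $\varphi=u^k-\overline u\in H$ and subtract. This yields

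$$(e^{V^k}\nabla\varphi,\nabla\varphi)=\big((e^{\overline V}-e^{V^k})\nabla\overline u,\nabla\varphi\big),$$

so that, again by dominated convergence,

$$\|\nabla(u^k-\overline u)\|_2\le e^M\big\|(e^{\overline V}-e^{V^k})\nabla\overline u\big\|_2\to0.$$

The same computation with $-V$ in place of $V$ applies to $v^k-\overline v$. Thus the states converge in the sense of (2.5). By (A) and $\|\overline W\|_2\le\liminf_k\|W^k\|_2$,

$$Q_\epsilon(\overline u,\overline v,\overline V,\overline W)\le\liminf_kQ_\epsilon(u^k,v^k,V^k,W^k)=\inf_{\mathcal D_{ad}}Q_\epsilon.\qquad\square$$

### 3.2. Current Functionals and the Doping Profile

The objectives in [3] depend on the current density $J=e^V\nabla u-e^{-V}\nabla v$ through its flux on a contact $\Gamma$. By a contact we mean a part of $\partial\Omega_D$ at positive distance from the rest of $\partial\Omega_D$. Let $H^{1/2}(\Gamma)$ be the space of traces of $H^1(\Omega)$ on $\Gamma$, with the quotient norm, and let $H^{-1/2}(\Gamma)$ be its dual.

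Choose a Lipschitz function $\chi$ equal to $1$ on $\Gamma$ and to $0$ on $\partial\Omega_D\setminus\Gamma$. The flux of a weak solution and the total current are defined by Green's formula:

$$\langle J\cdot\nu|_\Gamma,\psi|_\Gamma\rangle:=(J,\nabla(\chi\psi))\quad\text{for }\psi\in H^1(\Omega),\qquad I:=\langle J\cdot\nu|_\Gamma,1\rangle.\tag{3.2}$$

By (2.3), this depends only on the trace $\psi|_\Gamma$ and not on the choice of $\chi$.

**COROLLARY 3.3.** *In the setting of Section 2, let $\epsilon>0$ and $Q=R(J\cdot\nu|_\Gamma)$, where $R:H^{-1/2}(\Gamma)\to\mathbb R$ is bounded below and lower semicontinuous in norm. Then* (2.4) *has a minimizer. This applies in particular to the two objectives of* [3],

$$Q=\tfrac12\|(J-J^*)\cdot\nu\|^2_{H^{-1/2}(\Gamma)}\qquad\text{and}\qquad Q=\tfrac12|I-I^*|^2,$$

*with targets $J^*\cdot\nu\in H^{-1/2}(\Gamma)$ and $I^*\in\mathbb R$.*

*Proof.* Under (2.5), both terms on the right-hand side of

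$$e^{V^k}\nabla u^k-e^V\nabla u=e^{V^k}\nabla(u^k-u)+(e^{V^k}-e^V)\nabla u$$

tend to zero in $L^2$, and likewise for $v$. So $J^k\to J$ in $L^2$, and by (3.2) the fluxes converge in $H^{-1/2}(\Gamma)$. Hence (A) holds. □

The doping profile is recovered as in [3, Corollary 3.2]. Suppose that $V^*$ solves (1.1) weakly, with its boundary conditions, for densities $n^*,p^*\in L^2(\Omega)$ and a profile $C^*\in L^2(\Omega)$. Set

$$\overline C:=C^*-\lambda^2\overline W+(e^{\overline V}\overline u-n^*)-(e^{-\overline V}\overline v-p^*)\in L^2(\Omega).$$

Adding $\lambda^2$ times (2.2) to the weak equation for $V^*$ shows that $(\overline u,\overline v,\overline V)$ solves the full system (1.1), (1.2) with $C=\overline C$.

### 3.3. The Role of the Assumptions

The following two examples are not needed for the proof.

*Admissible potentials need not satisfy $V-V^*\in H^2(\Omega)$.* This is due to the classical singularity at the edge of a contact. In polar coordinates, let $\Omega=\{0<r<1,\ 0<\theta<\pi\}$, let $\partial\Omega_N$ be the segment $\theta=\pi$, and put

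$$\phi=\zeta(r)\,r^{1/2}\sin(\theta/2),$$

where $\zeta$ is smooth, equals $1$ near $0$ and vanishes near $1$. Then $\phi\in H$, its normal derivative vanishes on $\partial\Omega_N$, and $W=\Delta\phi$ is bounded. So $V^*+\phi$ is an admissible potential. However, $|D^2\phi|$ is a positive multiple of $r^{-3/2}$ near the origin, which is not square integrable. Theorem 3.2 covers this geometry.

*The restriction $d\le3$ cannot be dropped from Theorem 3.2.* For $d\ge4$, choose an unbounded $\phi_0\in H^2(\Omega)$ with compact support. Let $W_0=\Delta\phi_0$ and

$$Q=\tfrac12\|\Delta(V-V^*)-(1+\epsilon)W_0\|_2^2.$$

This objective satisfies (A), because the $L^2$-norm is lower semicontinuous under distributional convergence. On $\mathcal D_{ad}$,

$$Q_\epsilon=\tfrac{1+\epsilon}2\|W-W_0\|_2^2+\tfrac{\epsilon(1+\epsilon)}2\|W_0\|_2^2.$$

Mollifying $\phi_0$ shows that the first term has infimum zero. It could vanish only for $V=V^*+\phi_0$, which is unbounded and hence not admissible.

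## 4. Conclusions

In dimensions up to three, the existence theorem of Burger and Pinnau follows from an $L^2$-bound for the Green function, obtained with one test function, and from dominated convergence. The proof applies on Lipschitz domains with mixed boundary conditions and covers both current functionals of [3]. It also shows that the states converge strongly in $H^1(\Omega)^3$ along a subsequence of every minimizing sequence.

## REFERENCES

[1] L. Boccardo, T. Gallouët, *Non-linear elliptic and parabolic equations involving measure data*, J. Funct. Anal., **87** (1989), pp. 149–169.

[2] M. Burger, M. Hinze, R. Pinnau, *Optimization models for semiconductor dopant profiling*, in: *Transport Phenomena and Kinetic Theory*, Birkhäuser, Boston, 2007.

[3] M. Burger, R. Pinnau, *Fast optimal design of semiconductor devices*, SIAM J. Appl. Math., **64** (2003), pp. 108–126.

[4] M. Burger, R. Pinnau, M.-T. Wolfram, *On-/off-state design of semiconductor doping profiles*, Commun. Math. Sci., **6** (2008), pp. 1021–1041.

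[5] L. Consiglieri, *Explicit estimates for solutions of mixed elliptic problems*, arXiv:1312.0584 (2013).

[6] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, second edition, Springer, Berlin, 1983.

[7] M. Grüter, K.-O. Widman, *The Green function for uniformly elliptic equations*, Manuscripta Math., **37** (1982), pp. 303–342.

[8] P. R. Halmos, V. S. Sunder, *Bounded Integral Operators on $L^2$ Spaces*, Springer, Berlin, 1978.

[9] M. Hinze, R. Pinnau, *An optimal control approach to semiconductor design*, Math. Models Methods Appl. Sci., **12** (2002), pp. 89–107.

[10] W. Littman, G. Stampacchia, H. F. Weinberger, *Regular points for elliptic equations with discontinuous coefficients*, Ann. Scuola Norm. Sup. Pisa (3), **17** (1963), pp. 43–77.

[11] R. Pinnau, C. Totzeck, O. Tse, *The quasi-neutral limit in optimal semiconductor design*, arXiv:1512.01116 (2015).

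[12] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier, **15** (1965), pp. 189–257.
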